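# Why Is the k-means Method Slow on a Line?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the lower bound of Har-Peled and Sadri for the k-means method: there are $2n$ points on a line, with polynomial spread, on which the method with two centers takes exactly $n$ steps. Each new point is the first integer beyond the current boundary between the clusters, and the proof rests on one monotonicity lemma. Since the points are integers, the spread needs no separate analysis, and its bound improves from $O(n^5)$ to $16n^2$. A variant of the argument gives spread $O(n)$, which is optimal.

## 1 Introduction

In *k-means clustering*, a finite set $X \subset \mathbb{R}^d$ is to be divided into $k$ clusters, each with a center, so as to minimize the sum of squared distances from the points to their centers. The standard heuristic is Lloyd's method [6], which we call k-MeansMtd, as in [5]. It starts from $k$ initial centers and repeats the following operation.

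**Definition 1.1** *A* k-Means step *assigns every point of $X$ to its nearest center, and then replaces each center by the centroid of the points assigned to it.*

The method terminates when another step would leave the clustering unchanged. As in [5, Section 2], we count the step that forms the first clustering and all later steps that change it. The *spread* of $X$ is its largest pairwise distance divided by its smallest.

Har-Peled and Sadri [5, Theorems 2.1 and 2.2] proved that for every $n \ge 2$, k-MeansMtd with two suitable initial centers takes exactly $n$ steps on some set of $2n$ points on a line with spread $O(n^5)$. We take this to be their main theorem, and it is the subject of this note. (Their upper bounds are independent of it and are not treated here.) Dasgupta [4] independently announced a linear lower bound. Later, Arthur and Vassilvitskii [1] obtained $2^{\Omega(\sqrt n)}$ steps in high dimension, and Vattani [7] obtained $2^{\Omega(n)}$ steps in the plane; see the survey [2]. Both constructions use a growing number of centers, and neither applies to the line.

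**Our contribution.** We keep the plan of [5]: the point set is symmetric about the origin, and each point lies a little beyond a Voronoi boundary, so that one point changes cluster in each step. The difference is in how far beyond. In [5], the $i$th point is the boundary multiplied by $(n-i+2)/(n-i+1)$. Correctness then reduces to an inequality between rational functions of $i$ and $n$. Bounding the spread takes a formula for the ratio of consecutive points, three estimates of that ratio, a telescoping product, and a bound on the gaps.

We instead move up to the next integer. When a point changes cluster, *both centers move in the same direction*. Their midpoint therefore moves by at least half as much as either one, and a crude estimate for a single center shows that it passes the next point. None of the computations above is needed.

Section 2 contains the entire proof, and uses no outside results. Section 3 is a supplement that reduces the spread to $O(n)$. We conclude in Section 4.

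## 2 A Lower Bound Construction on the Integers

Fix $n \ge 2$ and let $x_1 = 8n^2$. For $i = 1, \ldots, n$, once $x_1, \ldots, x_i$ have been chosen, put

$$s_i = x_1 + \cdots + x_i, \qquad l_i = -\frac{s_i}{2n-i}, \qquad r_i = \frac{s_i}{i}, \qquad \alpha_i = \frac{l_i + r_i}{2},$$

and, if $i < n$, choose

$$x_{i+1} = \lfloor \alpha_i \rfloor + 1.$$

If $x_1, \ldots, x_i$ are positive, then $s_i \ge 8n^2$, and $0 \le \alpha_i < r_i/2$ because $i \le 2n-i$. The next point is then positive too. By induction, all the $x_i$ are positive integers and these inequalities hold for every $i$.

Our point set is $X = \{\pm x_1, \ldots, \pm x_n\}$. Since the $2n$ points sum to zero, $r_i$ is the centroid of $x_1, \ldots, x_i$ and $l_i$ is the centroid of all the others. The Voronoi boundary between these two centroids is $\alpha_i$.

**Lemma 2.1** *For $1 \le i < n$, we have $x_{i+1} < r_i$ and $\alpha_{i+1} < \alpha_i - 1$.*

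*Proof.* Since $r_i \ge 8n^2/n > 2$, we have $x_{i+1} \le \alpha_i + 1 < r_i/2 + 1 < r_i$. Including a number below the average lowers the average, so $r_{i+1} < r_i$. For the left center, $s_{i+1} > s_i$ gives

$$l_i - l_{i+1} > \frac{s_i}{2n-i-1} - \frac{s_i}{2n-i} > \frac{s_i}{(2n)^2} \ge 2.$$

Both centers move left, one of them by more than 2, so their midpoint moves left by more than 1. ∎

By the lemma, $x_2 < r_1 = x_1$, and $x_{i+2} \le \alpha_{i+1} + 1 < \alpha_i$ for $1 \le i \le n-2$. Also $x_{i+1} > \alpha_i$ by definition. Hence points and boundaries alternate:

$$x_1 > x_2 > \alpha_1 > x_3 > \alpha_2 > \cdots > x_n > \alpha_{n-1} > \alpha_n = 0. \tag{2.1}$$

Now run k-MeansMtd from the centers $x_2$ and $x_1$. After the first step, the right cluster is $\{x_1\}$. Suppose that after step $i$ it is $\{x_1, \ldots, x_i\}$, so that the centers are $l_i$ and $r_i$. If $i < n$, then by (2.1) the points to the right of $\alpha_i$ are exactly $x_1, \ldots, x_{i+1}$, and they form the right cluster after step $i+1$. If $i = n$, the boundary is $0$, no point changes cluster, and the method terminates. No point ever lies on a boundary, so there are no ties. We have proved the following.

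**Theorem 2.1** *For every $n \ge 2$, the set $X$ consists of $2n$ distinct integers, and k-MeansMtd, started on $X$ from the centers $x_2$ and $x_1$, terminates after exactly $n$ steps.*

For example, $n = 4$ gives $X = \{\pm 128, \pm 55, \pm 31, \pm 15\}$, with boundaries $384/7 \approx 54.9$, $\;61/2$, $\;214/15 \approx 14.3$, and $0$.

### 2.1 The Spread of the Construction

**Theorem 2.2** *The set $X$ has spread at most $16n^2$.*

*Proof.* By (2.1), its diameter is $2x_1 = 16n^2$. Distinct integers are at least 1 apart. ∎

## 3 A Construction with Optimal Spread

The spread above is quadratic because the single point $x_1$ has to be large enough to drive the left center. We can share this task among many points. Call an arithmetic progression with difference 1 a *block*. We put a block at each end of the set and the moving points in between. In place of symmetry, the position of the left block makes the total sum zero.

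**Theorem 3.1** *Let $a, b \ge 1$ and $N \ge a+b$ be integers. There are $N$ points on a line, with spread at most $4N^3/(ab) + N$, and two initial centers from which k-MeansMtd takes exactly $N-a-b+1$ steps.*

*Proof.* Let $t = N-a$, and let $x_1 > \cdots > x_b$ be the block with sum $4N^2$. For $i = b, \ldots, t$, define $s_i, l_i, r_i, \alpha_i$ as in Section 2, with $N$ in place of $2n$, and set $x_{i+1} = \alpha_i + 1$ if $i < t$. Finally, let $x_{t+1} > \cdots > x_N$ be the block with centroid $l_t$. The sum of all points is $s_t + a\,l_t = 0$. Thus $r_i$ and $l_i$ are again the centroids of the first $i$ points and of the rest.

We show by induction that $l_i < -4N$ for $b \le i \le t$. This holds for $l_b = -4N^2/(N-b)$. If it holds for $i$, then $r_i > 0$, and so

$$r_i - \alpha_i = \alpha_i - l_i > 2N. \tag{3.1}$$

For $i < t$, it follows that $x_{i+1} < r_i$, and hence $r_{i+1} < r_i$. Moreover, the identity $(N-i)\,l_i = (N-i-1)\,l_{i+1} + x_{i+1}$ gives

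$$l_i - l_{i+1} = \frac{x_{i+1} - l_i}{N-i-1} > 2.$$

This completes the induction, and also shows that $\alpha_{i+1} < \alpha_i - 1$ for $b \le i < t$.

Every point of either block is less than $N/2$ from the centroid of that block. Since $N \ge 2$, (3.1) yields $x_b > \alpha_b + 3$ and $x_{t+1} < \alpha_t - 3$. Therefore $x_1, \ldots, x_N$ is decreasing, with all gaps at least 1, and

$$x_{i+2} \le \alpha_{i+1} + 1 < \alpha_i < x_{i+1} \quad (b \le i < t), \qquad x_{t+1} < \alpha_t < x_t.$$

Started from the centers $x_{b+1}$ and $x_b$, the method thus produces the right clusters $\{x_1, \ldots, x_i\}$ for $i = b, \ldots, t$ and then stops. This is $t-b+1 = N-a-b+1$ steps.

Finally, $-l_t = t\,r_t/a \le t\,r_b/a$ and $r_b = 4N^2/b$. The diameter, and hence the spread, is at most

$$r_b - l_t + N \le \frac{N}{a}\,r_b + N = \frac{4N^3}{ab} + N. \qquad ∎$$

**Corollary 3.1** *For every $n \ge 2$, there are $2n$ points on a line, with spread at most $130n$, and two initial centers from which k-MeansMtd takes exactly $n$ steps.*

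*Proof.* Take $N = 2n$, $a = \lceil (n+1)/2 \rceil$ and $b = \lfloor (n+1)/2 \rfloor$. Then $a+b = n+1$ and $ab \ge n^2/4$. ∎

**Remark 1.** Any $2n$ distinct points on a line have spread at least $2n-1$. The spread in Corollary 3.1 is therefore optimal up to a constant factor.

**Remark 2.** Taking $a = b = 1$ gives $N-1$ steps on $N$ points with spread $O(N^3)$. In this run the method visits every partition of the input into two nonempty intervals.

## 4 Conclusions

On a line, the transfer of a boundary point moves both centers the same way, which leaves room to place another point for the next step. A rough bound on this movement proves the linear lower bound and controls the spread at once. We leave two questions.

1. What is the smallest spread that allows all $N-1$ steps? Remark 2 gives $O(N^3)$, which we have not tried to optimize.

2. Can points be placed in a similar way, with more centers, to force a superlinear number of steps on the line?

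### 4.1 Related results

The closest work is [5], of which [3] is the journal version. The symmetric layout, the initial centers, the one-point-per-step run, and the expression of both centroids through $s_i$ all come from there. What we add is the additive placement rule, its analysis by monotonicity, and the blocks of Section 3. According to [5, Section 6.3], the announcement [4] rests on work of Dasgupta and Karloff that was unpublished at the time and appeared to use arguments similar to those of [5]. We have not seen their construction.
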